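# Giving Up in Optimal Search and Stop

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object lies in one of $m\ge2$ boxes. Each search of box $i$ costs $c_i>0$ and, if the object is there, detects it with probability $\alpha_i\in(0,1)$. Detection earns a reward, and the searcher may stop at any time. We ask whether an optimal searcher ever gives up.

Suppose that the numbers $1/\log(1-\alpha_i)$ are rationally independent, as they are for almost all $\alpha$, and that every box has positive prior probability. With a common reward $R$, the answer does not depend on the prior: the searcher gives up exactly when $R$ is below the value $v$ of the game in which an adversary hides the object. With unequal rewards there are three cases, which two concave programs distinguish. Without the independence assumption the question is NP-hard, even for unit costs and equal rewards. Finally, for equal rewards and almost all data, the number of searches made before giving up is $(v-R)^{-(m-1)+o(1)}$ as $R\uparrow v$.

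## 1. Introduction and Summary

The model of this paper is due to Ross [14]. An object is in box $i$ with prior probability $p_i$, $i=1,\dots,m$, where $m\ge 2$. Each search of box $i$ costs $c_i>0$ and detects an object lying there with probability $\alpha_i$. We assume throughout that $0<\alpha_i<1$. Finding the object in box $i$ earns $R_i$, and the searcher is free to stop without having found it.

If stopping is forbidden, the expected cost is minimized by an *index strategy*, which always searches a box with the largest current value of $\alpha_ip_i/c_i$ (Blackwell, see [12]; Black [2]). Let $V(P)$ be this minimal cost for the prior $P$. The number $v=\max_PV(P)$ is the value of the game in which an adversary chooses the box. This game was studied by Norris [13], Bram [5], and Clarkson, Lin and Glazebrook [9], and Clarkson and Lin [8] give an algorithm for approximating its value.

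If stopping is allowed, an optimal strategy may be finite or infinite. Ross showed that never stopping is optimal when the rewards are positive and $\sum c_i/\alpha_iR_i\le1$. This condition is only sufficient. In the related model of Chew [6], [7] the object may be in a place that cannot be searched, so the searcher must eventually stop. We ask exactly when the searcher in Ross's model gives up, and how the answer depends on his prior.

Call $\alpha$ *nonresonant* if the numbers $1/\log(1-\alpha_i)$ are linearly independent over the rationals, and *resonant* otherwise. Almost every $\alpha$ is nonresonant. For nonresonant $\alpha$ and equal rewards we find that the critical reward is $v$ for every prior with positive components. Thus a Bayesian searcher, who faces no opponent, persists only if the reward would cover his expected cost against a best opponent.

The second section gives a formula for the value of the option to stop. The third deals with the location and shape of the maximum of $V$, and the fourth gives counter-examples. The fifth contains the main theorems, including the result for unequal rewards and the NP-hardness of the resonant case. In the last section we find how the length of an optimal strategy grows as a common reward increases to $v$.

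## 2. The Option to Stop

A strategy $\delta$ is a finite or infinite sequence of boxes, followed until the object is found or the sequence ends. Its risk $f(P,\delta)$ is expected cost less expected reward. The infimum $f(P)$ of the risks is attained [14, Section 2]. The least risk of an infinite strategy is
$$g(P)=V(P)-\sum_i p_iR_i,$$
so $G(P)=g(P)-f(P)\ge0$ is the value of the option to stop. We call $P$ *persistent* if $G(P)=0$. Otherwise every optimal strategy is finite, and we say that the searcher *gives up* from $P$.

**Notation:** Put
$$\beta_i=1-\alpha_i,\qquad \omega_i=-1/\log\beta_i,\qquad \tau_i=c_i/\alpha_i.$$
A vector is *positive* if all its components are. We write $\|\cdot\|$ for the maximum norm. For $x\ge0$ let $|x|=\sum x_i$ and $r_i=r_i(x)=x_i/\tau_i$. We extend $V$ and $g$ to all $x\ge 0$ by homogeneity of degree one.

The *look* $a=(i,k)$, $k\ge0$, is the $(k+1)$st search of box $i$. It has cost $c_a=c_i$ and index $\rho_a=r_i\beta_i^k$, and it finds the object with probability $c_a\rho_a$. For positive $P$, a strategy containing every look has expected cost
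$$\sum_b c_b\rho_b\Big(c_b+\sum_{a\text{ before }b}c_a\Big).$$
Write $\rho_b=\min(\rho_a,\rho_b)+(\rho_b-\rho_a)^+$. The first part does not depend on the order of $a$ and $b$, and the second vanishes for an index strategy. Hence the cost equals
$$V(P)+\sum_{a\text{ before }b}c_ac_b(\rho_b-\rho_a)^+,\tag{1}$$
where
$$V(x)=\sum_i\tau_i^2r_i+\sum_{i<j}c_ic_jM_{ij}(r_i,r_j),\qquad M_{ij}(r_i,r_j)=\sum_{k,l\ge0}\min(r_i\beta_i^k,\,r_j\beta_j^l).\tag{2}$$
This is the familiar interchange argument ([2], [14, Lemma 5.1]) in summed form. On omitting boxes with $x_i=0$ we see that (2) holds for all $x\ge0$. A minimum is at most a geometric mean, so the series converge uniformly on bounded sets. Thus $V$ and $g$ are continuous and concave.

For a vector $n$ of nonnegative integers let $x(n)=(p_1\beta_1^{n_1},\dots,p_m\beta_m^{n_m})$. This is the unnormalized posterior after $n_i$ failures in each box $i$. For positive $x$ define
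$$I_n(x)=\sum_{i\ne j}c_ic_j\sum_{k=1}^{n_i}\sum_{l\ge0}\big(r_j\beta_j^l-r_i\beta_i^{-k}\big)^+.\tag{3}$$
Let $I(x)$ be the same sum taken over all $k\ge1$, and put
$$h(x)=g(x)-I(x).$$
Near any positive $x$ only finitely many terms of $I$ are nonzero. So $h$ is concave, locally Lipschitz and homogeneous of degree one on the positive vectors. The terms with $l=0$ show that $I(P)\to\infty$ as $\min p_i\to0$. Therefore the maxima
$$\gamma=\max_Pg(P),\qquad \eta=\max_{P\text{ positive}}h(P)$$
both exist, and $\eta\le\gamma$.

Call $P$ *balanced* if $r_j\ge\beta_jr_i$ for all $i,j$. The balanced priors are exactly the positive priors with $I(P)=0$. They include a neighborhood of the prior for which all the $r_i$ are equal.

**Lemma 2.1:** For positive $P$,
$$G(P)=\max\Big\{0,\ \sup_n\big[g(x(n))-I_n(x(n))\big]\Big\}.$$
If an optimal strategy searches each box $i$ exactly $n_i<\infty$ times, then $G(P)$ equals the bracket for that $n$. The bracket always lies between $h(x(n))$ and $g(x(n))$, and it equals $h(x(n))$ when $P$ is balanced.

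**Proof:** Let $\delta$ be a finite strategy with counts $n$, and let $\delta'$ be $\delta$ followed by an index strategy. Then
$$f(P,\delta')=f(P,\delta)+g(x(n)).$$
Also $f(P,\delta')$ is $g(P)$ plus the sum in (1). In that sum, pairs with neither look in $\delta$ contribute nothing. Pairs with just one look in $\delta$ have the form $a=(i,n_i-k)$, $b=(j,n_j+l)$, and contribute $I_n(x(n))$. Pairs with both looks in $\delta$ contribute a nonnegative amount, which is zero if $\delta$ is arranged by decreasing index. So the least risk with counts $n$ is
$$g(P)-g(x(n))+I_n(x(n)).$$
This proves the first two statements, and the bounds follow from $0\le I_n\le I$.

If $P$ is balanced and $k>n_i$, then
$$r_i(x(n))\beta_i^{-k}\ge r_i(P)/\beta_i\ge r_j(P)\ge r_j(x(n))\beta_j^l,$$
and so $I_n(x(n))=I(x(n))$. Q.E.D.

**Corollary 2.2:** If $\gamma\le0$ then every prior is persistent. If $\eta\le0$ then every balanced prior is persistent. If $g(P)>0$ then the searcher gives up from $P$.

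**Proof:** For positive priors the first two statements follow from Lemma 2.1. The first extends to all priors because, for finite $\delta$, both sides of $f(P,\delta)\ge g(P)$ are continuous in $P$. The third holds because $f\le0$. Q.E.D.

**Lemma 2.3:** Suppose $R_i\equiv R$, and let $P_0=P,P_1,P_2,\dots$ be the posteriors under any one index strategy. Then $P$ is persistent if and only if
$$R\ge R^*(P):=\sup_kV(P_k).$$

**Proof:** Let $Q_k>0$ be the probability that the first $k$ searches fail. Stopping after these searches has risk
$$\varphi_k=g(P)-Q_k\big(V(P_k)-R\big),$$
so the condition is necessary.

Ross [14, Theorem 5.4] proved that for equal rewards, given any box of maximal index, either some optimal strategy begins with that box or it is optimal to stop. Apply this repeatedly. Either $f(P)=\varphi_k$ for some $k$, or $f(P)=\varphi_k+Q_kf(P_k)$ for all $k$. In the second case $f(P)=g(P)$, since $Q_k\to0$ and $f$ and $V$ are bounded. In the first case $R\ge R^*(P)$ gives $f(P)\ge g(P)$. Q.E.D.

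We call $R^*(P)$ the *critical reward*. Clearly $R^*(P)\le v$.

For positive $x$ we shall also use the coordinates $z_i(x)=\omega_i\log x_i$, in which
$$z\big(e^tx(n)\big)=z(P)+t\omega-n.\tag{4}$$

## 3. The Maximum of $V(P)$

The first theorem applies in particular to equal rewards, when the maximizers of $g$ are those of $V$. (For two boxes, the motion of the posterior and the position of the maximum of $V$ were examined by Norris [13].)

**Theorem 3.1:** If $R_j-R_i<c_j$ for all $i,j$, then every prior maximizing $g$ is balanced.

**Proof:** Suppose that $P$ has $r_j<\beta_jr_i$ for some $i,j$. Obtain $P'$ by moving probability $\epsilon>0$ from box $i$ to box $j$, where $\epsilon$ is so small that still $r'_j<\beta_jr'_i$. Fix an index strategy for $P'$, and let $u_k$ be its expected cost given that the object is in box $k$. This is finite on the support of $P'$, which contains $i$, $j$ and the support of $P$.

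Let $U$ be uniform on $(0,1)$, and define integers $N_k\ge0$ by $\beta_k^{N_k+1}<U\le\beta_k^{N_k}$. Then $N_k$ is distributed as the number of times an object in box $k$ is overlooked. So $u_k$ is the expected total cost up to and including the look $(k,N_k)$. Now
$$r'_j\beta_j^{N_j}<r'_i\beta_j^{N_j+1}<r'_iU\le r'_i\beta_i^{N_i}.$$
Thus the look $(j,N_j)$ always comes after the look $(i,N_i)$, and so $u_j\ge u_i+c_j$. Using the same strategy for $P$ gives
$$V(P)\le V(P')-\epsilon(u_j-u_i)\le V(P')-\epsilon c_j.$$
Hence $g(P')-g(P)\ge\epsilon(c_j-R_j+R_i)>0$. Q.E.D.

The maximizer of $V$ need not be unique, as an example in [9] shows. The next two results show that such examples are exceptional.

**Lemma 3.2:** If some ratio $\omega_i/\omega_j$ is irrational, then $V$ has a unique maximizer.

**Proof:** Join $i$ and $j$ when $\omega_i/\omega_j$ is irrational. The resulting graph is complete multipartite with at least two parts, so it is connected.

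Let $P\ne P'$ be maximizers. They are positive by Theorem 3.1, and so some joined pair has $p_i/p_j\ne p_i'/p_j'$. For this pair the numbers $\beta_j^l/\beta_i^k$, $k,l\ge0$, are dense in $(0,\infty)$. Hence some term of $M_{ij}$ is not affine on the segment from $P$ to $P'$. All the terms in (2) are concave, so $V$ exceeds $v$ somewhere on the segment, which is impossible. Q.E.D.

We say that $V$ has a *sharp maximum* if there are a prior $P^*$ and a constant $\kappa>0$ such that
$$V(P^*)=v,\qquad V(P)\le v-\kappa\|P-P^*\|\quad\text{for all priors }P.\tag{5}$$

**Theorem 3.3:** Fix any $\alpha$. The cost vectors $c\in(0,\infty)^m$ for which $V$ does not have a sharp maximum form a set of Hausdorff dimension at most $m-1$, and hence of measure zero.

**Proof:** *(i) The supergradients of $M_{ij}$.* Where $1/L\le r_i/r_j\le L$, the $(k,l)$ term of $M_{ij}$ has its one-sided partial derivatives bounded by $(L\beta_i^k\beta_j^l)^{1/2}$. Directional derivatives may therefore be taken term by term. Let $w$ be the sum of those terms in which the two arguments of the minimum are equal. The supergradients of $M_{ij}$ at a positive $(r_i,r_j)$ are then the points $(a_{ij},a_{ji})$ with
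$$a_{ij}=\sum_{r_i\beta_i^k<r_j\beta_j^l}\beta_i^k+\frac{\theta w}{r_i},\qquad a_{ji}=\sum_{r_i\beta_i^k>r_j\beta_j^l}\beta_j^l+\frac{(1-\theta)w}{r_j},\qquad0\le\theta\le1,\tag{6}$$
where the sums are over pairs $(k,l)$. Note that $r_ia_{ij}+r_ja_{ji}=M_{ij}(r_i,r_j)$. Bounding each term separately, we have for all $r'\ge0$
$$M_{ij}(r'_i,r'_j)\le a_{ij}r'_i+a_{ji}r'_j-w\min(\theta,1-\theta)\left|\frac{r'_i}{r_i}-\frac{r'_j}{r_j}\right|.\tag{7}$$

Call the point (6) *inner* if $w>0$ and $0<\theta<1$, and *outer* otherwise. The segment (6) depends only on $r_i/r_j$, and $w>0$ for only countably many ratios. So the inner points lie on countably many segments.

An outer point may be written with $\theta=0$ or $1$, so that each pair $(k,l)$ contributes either $(\beta_i^k,0)$ or $(0,\beta_j^l)$. For ratios in $[1/L,L]$, the pairs with $\max(k,l)\ge N$ contribute an amount exponentially small in $N$. The total contribution of the other $N^2$ pairs takes at most $N^2+1$ values, since it is determined by a cut in the ordered list of the numbers $\beta_j^l/\beta_i^k$. Hence these outer points can be covered by $O(\log^2(1/\epsilon))$ balls of radius $\epsilon$.

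*(ii) The equations for a maximum.* Let $P^*$ maximize $V$. It is positive by Theorem 3.1. From now on let $r=r(P^*)$. The concave function $V(x)-v|x|$ attains its maximum over $x\ge 0$ at $P^*$. By (2) and the sum rule for supergradients, there are points (6), one for each pair $i<j$, such that
$$\tau_i^2+c_i\sum_{j\ne i}a_{ij}c_j=v\tau_i\qquad\text{for all }i.$$
Putting $a_{ii}=\alpha_i^{-2}$, $A=(a_{ij})$ and $b=(1/\alpha_1,\dots,1/\alpha_m)$, we may write this as
$$Ac=vb.\tag{8}$$

The admissible matrices $A$ satisfying (8) form a nonempty polytope. Take an extreme point, and let $F$ be the graph whose edges are the pairs for which $(a_{ij},a_{ji})$ is inner. On an edge of $F$ we may add $y(1/r_i,-1/r_j)/(c_ic_j)$ to $(a_{ij},a_{ji})$, for small $y$ of either sign. This changes $c_ir_i(Ac)_i$ by $y$ and $c_jr_j(Ac)_j$ by $-y$. Doing so around a cycle would preserve (8), contrary to extremality. So $F$ is a forest.

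*(iii) If $F$ is connected, the maximum is sharp.* Multiply (7) by $c_ic_j$, sum over the pairs, and use (8). For some $\kappa>0$ and every prior $P$ we get
$$V(P)-v\le-\kappa\sum_{\{i,j\}\in F}\left|\frac{p_i}{p_i^*}-\frac{p_j}{p_j^*}\right|.$$
Since $F$ is connected, the sum is at least the difference between the largest and the smallest of the ratios $p_i/p^*_i$. The number 1 lies between these two ratios, so the sum is at least $\|P-P^*\|$.

*(iv) $A$ is invertible.* Let $B=(r_ia_{ij})$. Off the diagonal, $B+B^{\mathsf T}$ has entries $M_{ij}(r_i,r_j)$. Defining $M_{ii}$ by the series in (2), we have
$$M_{ii}(r_i,r_i)=r_i\sum_{k\ge0}(2k+1)\beta_i^k=2r_i/\alpha_i^2-r_i/\alpha_i.$$
Therefore $B+B^{\mathsf T}=\big(M_{ij}(r_i,r_j)\big)+\operatorname{diag}(r_i/\alpha_i)$. The first matrix on the right is the Gram matrix in $L^2(0,\infty)$ of the functions $y\mapsto\#\{k\ge 0:r_i\beta_i^k>y\}$. So $B+B^{\mathsf T}$ is positive definite, and $B$ and $A$ are invertible.

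*(v) Counting dimensions.* If the maximum is not sharp, then $F$ has at most $m-2$ edges. Let $\mathcal A$ be the set of invertible matrices with diagonal entries $\alpha_i^{-2}$ in which at most $m-2$ of the pairs $(a_{ij},a_{ji})$ are inner points and the rest are outer points, each for some ratio. This set depends only on $\alpha$.

By (i), $\mathcal A\times(0,\infty)$ is a countable union of sets, each of which can be covered by $O(\epsilon^{-(m-1)}\log^{m^2}(1/\epsilon))$ balls of radius $\epsilon$. So its Hausdorff dimension is at most $m-1$. By (8), every exceptional $c$ lies in its image under the locally Lipschitz map $(A,v)\mapsto vA^{-1}b$. Q.E.D.

## 4. Counter-Examples

Each of the following statements is false.

1. If the rewards are positive and every prior is persistent, then $\sum c_i/\alpha_iR_i\le1$.
2. If the rewards are equal, then either all positive priors are persistent or none is.
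3. If $\alpha$ is nonresonant, then either all positive priors are persistent or none is.

In the three examples $m=2$ and $c_1=c_2=1$.

**Example 1:** Let $\alpha=(1/2,2/3)$ and $R_1=R_2=3$. The strategy $1,2,1,2,\dots$ has expected cost 3 whichever box holds the object. So $V\le3$, and every prior is persistent by Corollary 2.2. However, $\sum c_i/\alpha_iR_i=7/6$.

**Example 2:** Let $\alpha=(1/2,1/2)$ and $R_1=R_2=3.45$. When $\max p_i\le2/3$, alternating between the boxes, starting with the more probable one, is an index strategy, and $V(P)=4-\max p_i$. From $(3/5,2/5)$ the posterior moves to $(3/7,4/7)$ and back again. So this prior has $R^*=24/7<3.45$ and is persistent. But $V(1/2,1/2)=3.5$, so the searcher gives up from $(1/2,1/2)$.

**Example 3:** Let $\alpha=(1/2,2/3)$, which is nonresonant, and let $R_1=0$, $R_2=10^5$. Since $g(1,0)=2$, the searcher gives up from all priors near $(1,0)$.

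On the other hand, $h(P)\le3-10^5p_2-I(P)$ by Example 1. This is nonpositive if $p_2\ge3\cdot10^{-5}$. For smaller $p_2$ we have $r_1>.49$ and $r_2<2\cdot10^{-5}$, and then
$$I(P)\ge\sum_{k=1}^7(r_1-3^kr_2)>3.$$
So $\eta\le0$, and every balanced prior is persistent.

We shall see that the conclusion of statements 2 and 3 does hold when their two hypotheses are combined.

## 5. Main Theorems

**Theorem 5.1:** Let $\alpha$ be nonresonant and let the rewards be arbitrary.

(a) If $\gamma\le0$, then every prior is persistent.

(b) If $\eta\le0<\gamma$, then every balanced prior is persistent, but the searcher gives up from a nonempty open set of priors.

(c) If $\eta>0$, then the searcher gives up from every positive prior.

**Proof:** Parts (a) and (b) follow from Corollary 2.2 and the continuity of $g$.

For (c), let $P$ be positive and choose a positive $P'$ with $h(P')>0$. By Kronecker's theorem, the set $\{t\omega:t\ge T\}$ is dense modulo $\mathbb Z^m$ for every $T$. So there are arbitrarily large $t$ for which $z(P)-z(P')+t\omega$ is arbitrarily close to an integer vector $n$. For large $t$ we have $n\ge0$. By (4), $e^tx(n)$ is then as close as we please to $P'$, so we may arrange that $h(e^tx(n))>0$. Lemma 2.1 now gives
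$$G(P)\ge h(x(n))=e^{-t}h\big(e^tx(n)\big)>0.$$
Q.E.D.

**Corollary 5.2:** Let $\alpha$ be nonresonant, and suppose that $R_j-R_i<c_j$ for all $i,j$. Then a positive prior is persistent if and only if $\gamma\le0$.

**Proof:** By Theorem 3.1, $I$ vanishes at a maximizer of $g$. So $\eta=\gamma$, and case (b) does not occur. Q.E.D.

For equal rewards we obtain the critical reward, together with a converse.

**Theorem 5.3:** Suppose $R_i\equiv R$.

(a) If $\alpha$ is nonresonant, then $R^*(P)=v$ for every positive $P$.

(b) If $\alpha$ is resonant and $V$ has a unique maximizer $P^*$, then $R^*(P^*)=v$, but $R^*(P)<v$ for almost every $P$.

**Proof:** Part (a) is Corollary 5.2 with $\gamma=v-R$.

In (b), $R^*(P^*)=v$ by Lemma 2.3. Let $k\ne0$ be an integer vector with $k\cdot\omega=0$. By (4), the value of $k\cdot z$ modulo 1 is the same at a positive $P$ and at all of its posteriors. If this value differs from the one at $P^*$, then by continuity the posteriors avoid an open neighborhood of $P^*$. Outside that neighborhood the maximum of $V$ is less than $v$, so $R^*(P)<v$. The remaining positive priors lie on countably many hyperplanes in the coordinates $\log(p_i/p_m)$, $i<m$. Q.E.D.

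By Lemma 3.2, the uniqueness assumed in (b) is automatic unless all the ratios $\omega_i/\omega_j$ are rational, which is the periodic case of Matula [12]. Even in that case it holds for almost all costs, by Theorem 3.3. Apart from these exceptions, then, the critical reward is the same for all positive priors if and only if $\alpha$ is nonresonant.

For instance, let $\alpha=(1/2,2/3,4/5)$, with any costs. The critical reward is the same for all positive priors if and only if $1/\log2$, $1/\log3$ and $1/\log5$ are rationally independent. This independence would follow from Schanuel's conjecture, but as far as we know it has not been proved.

We next show that with resonance the question is computationally hard. The proof encodes a graph by simultaneous congruences. This device was used by Leung and Whitehead [11] for periodic scheduling, and a similar one by Blondel and Portier [3] for linear recurrences.

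**Theorem 5.4:** Let $m$ and rational data be given as input, with $c_i\equiv1$, equal rewards and a positive prior $P$. It is NP-hard to decide whether the searcher gives up from $P$. It is also NP-hard to approximate $R^*(P)$ within any fixed factor.

**Proof:** Take a graph on $\{1,\dots,m\}$ whose degrees are at most a constant $\Delta$, and let $\nu$ be the size of its largest independent set. Orient the edges, and label them by the first primes $2,3,5,\dots$, one for each edge. Let $d_i$ be the product of the primes on the edges at $i$. Choose $0\le y_i<d_i$ congruent to 0 modulo the prime of each edge leaving $i$, and to 1 modulo the prime of each edge entering $i$.

For integers $t\ge0$ let $J_t=\{i:t\equiv y_i \pmod{d_i}\}$. Each $J_t$ is independent. By the Chinese remainder theorem, each independent set is contained in some $J_t$. So $\max_t\#J_t=\nu$.

Put $\xi=1/(12m^2)$ and $\alpha_i=1-\xi^{d_i}$, and take $p_i$ proportional to $\xi^{y_i}/\alpha_i$. For fixed $\Delta$ the $d_i$ are bounded by a polynomial in $m$, so these data can be written down in polynomial time. The look $(i,k)$ has index and detection probability proportional to $\xi^{y_i+kd_i}$. An index strategy therefore proceeds in rounds $t=0,1,2,\dots$, searching each box of $J_t$ once in round $t$.

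Suppose that the next look belongs to round $t$, and that $q\ge1$ looks of this round remain. The value of $V$ at the current posterior is a weighted mean of the positions $1,2,3,\dots$ of the remaining looks. The first $q$ positions have weight 1. For $u\ge1$, round $t+u$ has at most $m$ looks, each with weight $\xi^u$ and position between $q+1$ and $m(u+1)$. Hence
$$\frac{q+1}2\le V\le\frac{q+1}2+m^2\sum_{u\ge1}(u+1)\xi^u\le\frac{q+1}2+3m^2\xi.$$
By Lemma 2.3,
$$\frac{\nu+1}2\le R^*(P)\le\frac{\nu+1}2+\frac14.\tag{9}$$

So for an integer $N$ and $R=N/2+1/4$, the searcher gives up if and only if $\nu\ge N$. Deciding this is NP-hard for $\Delta=3$ [10]. Moreover, for every constant $C$ there is a $\Delta$ for which it is NP-hard to approximate $\nu$ within a factor $C$ [1]. Since (9) gives $\nu/2\le R^*(P)\le5\nu/4$, the second statement follows. Q.E.D.

Theorem 5.4 concerns exact optimality. It does not conflict with the nearly optimal strategies of [14, Section 6], since the decision to give up may come very late.

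## 6. The Length of an Optimal Strategy

In this section $R_i\equiv v-\epsilon$, where $\epsilon\downarrow0$ while $\alpha$, $c$ and $P$ are fixed. We shall assume that
$$\inf_{k\in\mathbb Z^m\setminus\{0\}}\|k\|^{m-1+\sigma}\,|k\cdot\omega|>0\qquad\text{for every }\sigma>0.\tag{10}$$
This implies nonresonance. It holds for almost every $\alpha$ by the Borel–Cantelli lemma, because in a bounded region the set of $\omega$ with $|k\cdot\omega|<\|k\|^{-(m-1+\sigma)}$ has measure $O(\|k\|^{-m-\sigma})$.

Let $\langle y\rangle$ denote the distance from $y\in\mathbb R^m$ to $\mathbb Z^m$. We need two standard facts about linear flows on a torus (compare [4]), and include their proofs.

**Lemma 6.1:**

(a) Assume (10), and let $\sigma>0$ and $T=\epsilon^{-(m-1)-\sigma}$. For all small $\epsilon$ and all $y$, there is a $t\in[T,2T]$ with $\langle y+t\omega\rangle\le\epsilon$.

(b) Almost every $y$ has the following property. For each $\sigma>0$ and all small $\epsilon$, we have $\langle y+t\omega\rangle>\epsilon$ whenever $|t|\le\epsilon^{-(m-1)+\sigma}$.

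**Proof:** (a) Take smooth probability densities $\phi$ and $\psi$ supported in $[-1,1]^m$ and $[1,2]$ respectively. Let $\phi_\epsilon$ be the $\mathbb Z^m$-periodization of $\epsilon^{-m}\phi(\cdot/\epsilon)$. Its Fourier series gives
$$\int\psi(u)\,\phi_\epsilon(y+uT\omega)\,du=1+\sum_{k\ne0}\hat\phi(\epsilon k)\,\hat\psi(-Tk\cdot\omega)\,e^{2\pi \mathrm{i}\,k\cdot y}.$$
Choose $\mu>0$ with $(1+\mu)(m-1+\mu)+\mu\le m-1+\sigma$. Both transforms are bounded by 1 and decay faster than any power. By the decay of $\hat\phi$, the terms with $\|k\|>\epsilon^{-1-\mu}$ have total absolute value $o(1)$.

There are $O(\epsilon^{-m(1+\mu)})$ other terms. In each of them $T|k\cdot\omega|$ is at least a constant times $\epsilon^{-\mu}$, by (10). By the decay of $\hat\psi$, their total is also $o(1)$. So the integral is positive for small $\epsilon$, uniformly in $y$, which proves (a).

(b) It suffices to treat rational $\sigma\in(0,m-1)$. Consider the points $y$ of the torus for which $\langle y+t\omega\rangle\le2^{-j}$ for some $|t|\le2^{(j+1)(m-1-\sigma)}$. They form a tube of measure $O(2^{-j\sigma})$. Almost every $y$ lies in only finitely many of these tubes. Now choose $j$ with $2^{-j-1}<\epsilon\le2^{-j}$. Q.E.D.

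Let $s_\epsilon$ be the length of any optimal strategy for the reward $v-\epsilon$, and let $G_\epsilon$ be the corresponding value of the option to stop.

**Theorem 6.2:** Assume (5) and (10). For every positive $P$, both $s_\epsilon$ and $\log(1/G_\epsilon)$ are at most $\epsilon^{-(m-1)+o(1)}$. For almost every $P$,
$$s_\epsilon=\epsilon^{-(m-1)+o(1)},\qquad G_\epsilon=\exp\big(-\epsilon^{-(m-1)+o(1)}\big).$$

**Proof:** Let $P$ be positive and put $y=z(P)-z(P^*)$. By Theorem 5.3, $G_\epsilon>0$, so the chosen optimal strategy has finite counts $n$. Define $t\ge0$ by $e^{-t}=|x(n)|$, and let $P'=e^tx(n)$ be the final posterior. By Lemma 2.1,
$$0<G_\epsilon\le g(x(n))=e^{-t}\big(V(P')-v+\epsilon\big)\le\epsilon e^{-t}.$$
Thus $V(P')>v-\epsilon$, and (5) gives $\|P'-P^*\|\le\epsilon/\kappa$. Since $P^*$ is positive, (4) yields
$$y+t\omega-n=z(P')-z(P^*)=O(\epsilon).$$
For small $\epsilon$ we therefore have
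$$\langle y+t\omega\rangle=O(\epsilon),\qquad s_\epsilon=t\sum_i\omega_i+O(1),\qquad t\le\log(1/G_\epsilon).\tag{11}$$

For the upper bounds, note that $P^*$ is balanced by Theorem 3.1, so $h(P^*)=g(P^*)=\epsilon$. Near $P^*$ the function $h$ is Lipschitz, with a constant that stays bounded as $\epsilon\to0$. So there is a fixed $\lambda>0$ such that $h(x)\ge\epsilon/2$ whenever $\|z(x)-z(P^*)\|\le\lambda\epsilon$.

Let $\sigma>0$ and $T=(\lambda\epsilon)^{-(m-1)-\sigma}$. Lemma 6.1(a) gives a $t'\in[T,2T]$ and an integer vector $n'$ with $\|y+t'\omega-n'\|\le\lambda\epsilon$. For small $\epsilon$ we have $n'\ge0$. By (4) and Lemma 2.1,
$$G_\epsilon\ge h(x(n'))=e^{-t'}h\big(e^{t'}x(n')\big)\ge\tfrac12\epsilon\,e^{-2T}.$$
As $\sigma$ is arbitrary, this and (11) give both upper bounds.

For the lower bounds, note that the property in Lemma 6.1(b) is unaffected by adding a fixed multiple of $\omega$ to $y$. Also, $(P,u)\mapsto z(P)-z(P^*)+u\omega$ is a diffeomorphism from $\{\text{positive priors}\}\times\mathbb R$ onto $\mathbb R^m$. By Fubini's theorem, $y$ has that property for almost every $P$. For such $P$, the first relation in (11) forces $t\ge\epsilon^{-(m-1)+o(1)}$. The other two relations then give the lower bounds. Q.E.D.

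Condition (10) holds for almost every $\alpha$, and by Theorem 3.3 condition (5) then holds for almost every $c$. So for almost all data the length of an optimal strategy diverges with exponent $m-1$ as $R\uparrow v$, while the value of the option to stop vanishes faster than every power of $v-R$.
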